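# On Lloyd's algorithm: the time to converge on well-separated data

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang and Monteleoni (2016) showed that Lloyd's algorithm, started from good seeds and run until convergence, misclassifies an $O(1/f^2)$ fraction of any dataset satisfying their center separation condition with parameter $f$. We study how many iterations such a run takes on $n$ points, in the worst case over the data and the number of clusters.

For $f\ge 8$ and $n/f^2$ above an absolute constant, the answer is $2^{\Theta(\sqrt n/f)}$ in every fixed dimension $d\ge3$, and $2^{\Theta(n/f^2)}$ when $d\ge n/f^2$. In between, the exponent is $\sqrt{dn}/f$ up to a logarithmic factor. The lower bounds hold even when the separated clustering is optimal and the seeds are a $(1+1/f^2)$-approximation. Already in three dimensions, a polynomial bound on exact convergence therefore requires $f=\Omega(\sqrt n/\log n)$.

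## 1 Introduction

Lloyd's algorithm [9] can take exponentially many iterations [14], but it is usually fast. One proposed explanation is that the data worth clustering have well-separated clusters, and several analyses show that the algorithm is accurate under assumptions of this kind [11, 8, 5, 13].

The analysis of Tang and Monteleoni [13] is aimed at low-dimensional data and needs only a lower bound on the distances between cluster means. They show that well-placed seeds contract to a neighborhood of these means, and they bound the error of the clustering obtained at convergence. The contraction says nothing about what happens inside the neighborhood. Can the result be strengthened to say that convergence comes quickly?

We determine how far it can be strengthened. In fixed dimension, separation and good seeding reduce the worst case from at least $2^{\Omega(n)}$ to $2^{O(\sqrt n/f)}$ iterations. From dimension three on, this exponent is optimal up to a constant factor.

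### 1.1 Preliminaries

A dataset $X$ is a multiset of at most $n$ points in $\mathbb R^d$. We write $m(S)$ for the mean of $S$. The cost of centers $\nu=(\nu_1,\dots,\nu_k)$ is $\phi(\nu)=\sum_{x\in X}\min_r\|x-\nu_r\|^2$, and $\phi_{opt}$ is its minimum.

An iteration of Lloyd's algorithm assigns each point to its nearest center, with ties going to the smallest index, and then replaces each center by the mean of its cluster. No partition recurs before convergence, so we define the *length* of a run as the number of distinct partitions it produces.

Let $T_*=\{T_1,\dots,T_k\}$, $k\ge2$, be a clustering with means $\mu_r$, sizes $n_r$ and cost $\phi_*=\sum_r\sum_{x\in T_r}\|x-\mu_r\|^2>0$.

**Definition 1** (Center separation [13]). *Let $\rho_r:=f\sqrt{\phi_*/n_r}$. The pair $(X,T_*)$ is $f$-separated if $\|\mu_r-\mu_s\|\ge\rho_r+\rho_s$ for all $r\neq s$. Centers $\nu$ are good for $T_*$ if, after relabeling, $\|\nu_r-\mu_r\|\le\rho_r/8$ for all $r$.*

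Goodness is the property of the seeds used in the proof of Theorem 2 of [13]. Throughout, we assume $f\ge8$ and write
$$N:=\frac n{f^2},\qquad \tau:=\sqrt{N\min\{d,N\}}=\min\Big\{\frac{\sqrt{dn}}f,\ \frac n{f^2}\Big\}.$$
Hidden constants are absolute unless we say otherwise. We have not tried to optimize them.

### 1.2 Our results

**Theorem 1.** *Let $d\ge3$, $f\ge8$ and $n\ge10^9f^2$. There are a dataset $X$ of at most $n$ points in $\mathbb R^d$, a number $k$, and seeds $\nu_1,\dots,\nu_k\in X$ such that:*

1. *every optimal $k$-means clustering of $X$ is $f$-separated, and $\nu$ is good for it;*
2. *$\phi(\nu)\le(1+1/f^2)\phi_{opt}$;*
3. *the run of Lloyd's algorithm from $\nu$ meets no ties and has length $2^{\Omega(\tau)}$.*

**Theorem 2.** *Let $d\geq 1$, $f\ge8$ and $n\ge f^2$. If $(X,T_*)$ is $f$-separated, with any number of clusters, then every run from good seeds has length $2^{O(\tau\Lambda)}$, where*
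$$\Lambda:=\min\{d,\ 1+\log_2(N/\tau)\}.$$

Let $L(n,d,f)$ be the greatest length of a run from good seeds, over all $k$ and all $f$-separated pairs with at most $n$ points in $\mathbb R^d$. The two theorems give the following.

**Corollary 1.** *Let $f\ge8$ and $n\ge10^9f^2$.*

1. *For each fixed $d\ge3$, $\log L=\Theta(\sqrt n/f)$, with constants depending on $d$.*
2. *For $d\ge n/f^2$, $\log L=\Theta(n/f^2)$.*
3. *For $3\le d\le n/f^2$, $\log L$ equals $\sqrt{dn}/f$ up to a factor $O(\log(2N/d))$.*

Thus in fixed dimension $d\ge3$, $L$ is polynomial in $n$ if and only if $f=\Omega(\sqrt n/\log n)$. In unrestricted dimension the condition is $f=\Omega(\sqrt{n/\log n})$. Both thresholds are close to the regime where the problem is trivial: for $f>3\sqrt n$, the first assignment already equals $T_*$ (Lemma 2).

Section 4 gives the probability with which $k$-means++ and the seeding algorithm of [13] select the seeds of Theorem 1. Appendix A shows that the examples also satisfy the clusterability assumptions of [11], [4] and [5].

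### 1.3 Related work

**Lower bounds.** Arthur and Vassilvitskii [2] gave runs of length $2^{\Omega(\sqrt n)}$ in high dimension, and also obtained superpolynomial runs from uniformly random seeds. Vattani [14] obtained $2^{\Omega(n)}$ in the plane. These results impose no separation. Duplicating a dataset leaves $f$ unchanged, and Theorem 2 shows that runs as long as Vattani's are impossible in fixed dimension under our assumptions. To our knowledge, no superpolynomial lower bound was known under the assumptions of [11, 4, 5, 13] with arbitrarily strong parameters.

We borrow from [2, 14] the recursion in which a gadget runs its predecessor twice. Our intermediate system is a symmetric threshold network, and long transients in such networks go back to Goles and Olivos [6]. Holding centers in place with repeated points is also a standard device. The new step is to run the recursion with centers that are nearly motionless and equally spaced, using pairs of points that swap clusters.

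**Upper bounds.** The general bound $n^{O(kd)}$ of Inaba, Katoh and Imai [7] counts sign patterns. Separation allows $k=\Theta(n)$, so this bound is not subexponential in our setting. We apply their idea separately at each scale of cluster size.

Other positive results concern approximation [11], points with a margin [8, 5], sub-Gaussian mixtures [10], randomly perturbed inputs [1], or approximate stationarity [12]. They do not bound the time to exact convergence under center separation alone.

## 2 An upper bound under center separation

In this section $(X,T_*)$ is $f$-separated. Deferred proofs, here and below, are in Appendix B.

Summing the inequality $\|x-c\|^2\ge\frac12\|c-\mu_r\|^2-\|x-\mu_r\|^2$ over $x\in T_r$, with $c$ the center nearest to $x$, gives for any set of centers $\nu$
$$\phi(\nu)\ge\tfrac12n_r\min_s\|\nu_s-\mu_r\|^2-\phi_*.\tag{1}$$
The open balls $B(\mu_r,\rho_r)$ are disjoint, so (1) yields the following form of Lemma 1 of [13].

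**Lemma 1.** *If $k$ centers have cost at most $g\phi_*$, where $2g+2\le f^2/64$, then they are good for $T_*$.*

Good centers stay good. The next lemma is a variant of the one-step analysis in [13]. For $x\in T_r$, put $\Delta(x):=\|x-\mu_r\|$.

**Lemma 2.** *Let $\nu$ be good, and let $S_1,\dots,S_k$ be a nearest-center partition for $\nu$, with ties broken arbitrarily. Then:*

1. *if $x\in T_r\cap S_s$ and $r\ne s$, then $\rho_r+\rho_s\le\|\mu_r-\mu_s\|\le3\Delta(x)$;*
2. *$|S_s\triangle T_s|\le9n_s/f^2$ and $\|m(S_s)-\mu_s\|\le6\rho_s/(f^2-9)$, so the new centers are good;*
3. *$\sum_s|S_s|\,\|m(S_s)-\mu_s\|^2\le72\phi_*/(f^2-9)$.*

Fix a run from good seeds. Call $x\in T_r$ *contested* if it is ever assigned to a cluster other than $r$. Its set of *options* $\mathcal O(x)$ consists of $r$ and all the clusters it visits. Define
$$\omega(x):=\frac{9\Delta(x)^2}{\phi_*},\qquad\beta_s:=\frac{n_s}{f^2}=\frac{\phi_*}{\rho_s^2}.$$
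Then $\sum_x\omega(x)=9$ and $\sum_s\beta_s\le N$. A point needs a large weight $\omega(x)$ to have small clusters among its options.

**Lemma 3.** *Let $x$ be contested and $z\ge\tau$. The number of $s\in\mathcal O(x)$ with $\beta_s\le z$ is zero if $\omega(x)z<1$, and at most $(4\omega(x)z)^\Lambda$ otherwise.*

So few points can move to or from the small clusters, and we can list their choices directly. The large clusters are few, so their centers have few degrees of freedom. Theorem 2 follows by balancing these two counts.

## 3 A well-separated dataset with a long run

We first define an automaton with a long run. We then express its update rule through inner products, and finally make Lloyd's algorithm evaluate these inner products.

### 3.1 A recursive automaton

There are *units* $u=1,\dots,U$. Unit $u$ has a *phase* $j_u\in\{0,\dots,J_u\}$. It is either a *doubler*, with $J_u=5$, or a *relay*, with $J_u=2$. It is *finished* if $j_u=J_u$.

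A unit in phase $j$ sends the unit below it the signal
$$\sigma(j):=(j\bmod3)-1\in\{-1,0,1\}.$$
In particular, a finished unit sends $+1$. Unit $U$ always receives $0$. The state $\mathbf j=(j_u)$ is updated synchronously to $\mathbf j^+$ as follows.

- A unit that receives $-1$ goes to phase $0$.
- A unit that receives $+1$ goes to its finished phase.
- A unit $u$ that receives $0$ advances by one phase, unless it is finished or *waiting*, in which case it keeps its phase. It is waiting if $u>1$, $\sigma(j_u)=0$ and unit $u-1$ is unfinished.

In the initial state $\mathbf j^0$, unit $U$ has phase $0$ and all other units are finished.

**Lemma 4.** *If there are $q$ doublers, the automaton takes at least $2^q$ steps to reach a fixed point. Every state of its run satisfies*
$$\sigma(j_u)\neq0\ \Longrightarrow\ j_{u-1}=J_{u-1}\qquad(2\le u\le U).\tag{2}$$

### 3.2 The update rule as a threshold rule

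Let $\lambda:=100$. Given unit vectors $a_0,\dots,a_U$ in a Euclidean space $W$, encode phase $j$ of unit $u$ by
$$y_u(j):=\begin{cases}\lambda^u\big(2j\,a_u+\sigma(j)a_{u-1}\big)&\text{for a doubler,}\\ \lambda^u\sigma(j)\,a_u&\text{for a relay.}\end{cases}$$

Take $U=\ell(k-1)$ and split the units, in order, into blocks $B_1,\dots,B_{k-1}$ of $\ell$ consecutive units. Put $B_0=B_k=\emptyset$. Block $b$ will sit between clusters $b$ and $b+1$. We use two layouts, each with an auxiliary space $Z$ and vectors $\xi_b\in Z$.

**Layout A.** Here $\ell=1$. Odd units are doublers and even units are relays. We take $W=\mathbb R^2$ with orthonormal basis $e_1,e_2$, and
$$a_0,a_1,a_2,\ldots=e_1,e_2,e_2,e_1,e_1,e_2,e_2,\ldots$$
Thus $a_u\perp a_{u-1}$ for a doubler and $a_u=a_{u-1}$ for a relay. We take $Z=\{0\}$ and $\xi_b=0$.

**Layout B.** Here $\ell\ge1$ is arbitrary and all units are doublers. The $a_u$ cycle through an orthonormal basis of $W=\mathbb R^{2\ell+1}$. The $\xi_b$ cycle through an orthonormal basis of $Z=\mathbb R^3$.

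Put $\pi_u(j):=2j$ for a doubler and $\pi_u(j):=j-1$ for a relay. Both layouts satisfy
$$\langle y_u(j),y_{u-1}(j')\rangle=\lambda^{2u-1}\sigma(j)\,\pi_{u-1}(j').\tag{3}$$
Moreover, if $|u-u'|\ge2$ and $u,u'$ lie in the same block or in adjacent blocks, then
$$\langle y_u(j),y_{u'}(j')\rangle=0.\tag{4}$$
In Layout A, (4) is vacuous. In Layout B it holds because two adjacent blocks involve only $2\ell+1$ consecutive vectors $a_u$.

For a state $\mathbf j$, let $Y_b:=\sum_{u\in B_b}y_u(j_u)$. For $u\in B_b$ and $1\le i\le J_u$, let
$$F_{u,i}(\mathbf j):=\big\langle y_u(i)-y_u(i-1),\ Y_{b-1}+2Y_b+Y_{b+1}\big\rangle.$$

**Lemma 5.** *There are thresholds $\theta_{u,i}$, with $|\theta_{u,i}|\le45\lambda^{2u}$, such that for every state $\mathbf j$,*
$$|F_{u,i}(\mathbf j)-\theta_{u,i}|\ge\lambda^{2u}/200,\qquad F_{u,i}(\mathbf j)>\theta_{u,i}\iff j_u^+\ge i.$$

Each comparison will be made by two points on opposite sides of a bisector, which swap clusters when the bisector tilts. The bisector may also shift, and a large shift would put both points on the same side. The quantity $R_b$ below will measure this shift. Let
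$$h_u(j):=\sum_{i=1}^j\theta_{u,i},\qquad H_b:=\sum_{u\in B_b}h_u(j_u),$$
$$Q_b:=\|Y_b+Y_{b+1}\|^2-\|Y_b+Y_{b-1}\|^2+H_{b+1}-H_{b-1}.$$

**Lemma 6.** *There are maps $\gamma_u:\{0,\dots,J_u\}\to Z$ with the following property. Put $\Gamma_b:=\sum_{u\in B_b}\gamma_u(j_u)$ and*
$$R_b:=Q_b+\langle\xi_b,\ 2\Gamma_b-\Gamma_{b-1}-\Gamma_{b+1}\rangle.$$
*Then at every state of the automaton's run, $|R_b|\le10^7\lambda^{2u}$ for all $1\le b<k$ and $u\in B_b$.*

### 3.3 The dataset

We work in the orthogonal sum $\mathbb R\mathbf e\oplus W\oplus Z$, where $\|\mathbf e\|=1$. Its dimension is $3$ in Layout A and $2\ell+5$ in Layout B. Each cluster will have
$$M:=\lceil10^8\ell kf^2\rceil\ge10^{10}$$
points. The parameter $\eta>0$ is chosen last and is sufficiently small. For $u\in B_b$, set
$$v_u(j):=(-1)^b\eta\,y_u(j)+\frac{\eta^2}{2M}\big(h_u(j)\mathbf e+\gamma_u(j)\big),\qquad V_b:=\sum_{u\in B_b}v_u(j_u).$$
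The centers that represent state $\mathbf j$ are
$$c_r(\mathbf j):=2r\,\mathbf e+\frac{V_r-V_{r-1}}M\qquad(1\le r\le k),$$
and the seeds are $\nu_r:=c_r(\mathbf j^0)$. We define the dataset together with a partition $P(\mathbf j)$ for every state.

**Switches.** For $u\in B_b$ and $1\le i\le J_u$, there are two points
$$x^\pm_{u,i}:=(2b+1)\mathbf e+\xi_b\pm\tfrac12\big(v_u(i)-v_u(i-1)\big).$$
If $i\le j_u$, then $P(\mathbf j)$ puts $x^+_{u,i}$ in cluster $b$ and $x^-_{u,i}$ in cluster $b+1$. Otherwise it does the reverse.

**Ballast.** For each switch point $x$ in cluster $r$ of $P(\mathbf j^0)$, there are two copies of $\nu_r-\frac12(x-\nu_r)$. They belong to cluster $r$ in every $P(\mathbf j)$.

**Anchors.** Each cluster has at most $30\ell$ points so far. We fill cluster $r$ up to $M$ points with copies of $\nu_r$, which also belong to it in every $P(\mathbf j)$.

**Lemma 7.** *The means of $P(\mathbf j)$ are $c_1(\mathbf j),\dots,c_k(\mathbf j)$. If $\eta$ is small enough, then for every state $\mathbf j$ of the automaton's run, the nearest-center partition for these means has no ties and equals $P(\mathbf j^+)$.*

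Lloyd's algorithm therefore follows the automaton step by step. The dataset has $O(\ell k^2f^2)$ points and the automaton has $\Omega(\ell k)$ doublers, which gives the exponent in Theorem 1.

## 4 Seeding and stopping

The seeding algorithm of [13] draws $m$ points independently and uniformly, runs Single-Linkage on them until $k$ components remain, and returns the component means. The $k$-means++ algorithm [3] draws its first seed uniformly. It draws each later seed with probability proportional to the squared distance from the seeds already chosen.

**Theorem 3.** *On the dataset constructed for Theorem 1, the seeds $\nu$ are returned, up to order,*

1. *by the algorithm of [13], with probability at least $1-m/(kf^2)-k\exp(-m/k)$;*
2. *by $k$-means++, with probability at least $\exp(-2(1+\ln k)/f^2)$.*

With $m=\lceil k\ln(kf^2)\rceil$, both probabilities are $1-O(\log(kf)/f^2)$. For example, take $d=3$ and $f=n^{1/4}$. With probability $1-o(1)$, either seeding is then a $(1+o(1))$-approximation and is followed by $2^{\Omega(n^{1/4})}$ iterations.

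These bounds concern exact convergence. The entire run lowers the cost by at most $\phi_{opt}/f^2$, so stopping at once would lose little. They show that a stopping rule other than waiting for a stable partition is needed for a polynomial guarantee, even on very well-separated data.

## 5 Open problems

Our lower bound does not cover the plane, where Theorem 2 gives $2^{O(\sqrt n/f)}$ and we know no superpolynomial example. We also do not know whether the factor $\Lambda$ in Theorem 2 is necessary when both $d$ and $N/d$ are unbounded.

## 6 Appendix A: relation to other clusterability assumptions

We check that our examples are also clusterable in three other senses.

**Separation of costs.** A dataset is $\epsilon$-separated in the sense of [11] if its optimal cost with $k$ centers is at most $\epsilon^2$ times its optimal cost with $k-1$ centers.

**Weak-deletion stability.** A dataset is $(1+\delta)$-weak-deletion stable [4] if deleting any optimal center and giving its points to another one results in cost above $(1+\delta)\phi_{opt}$.

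**Spectral center separation.** Let $E$ be the matrix with rows $x-\mu_r$, for $x\in T_r$ and $r\le k$. The condition of [5] with constant $c$ is
$$\|\mu_r-\mu_s\|\ge c\,(n_r^{-1/2}+n_s^{-1/2})\min\{\sqrt k\|E\|,\|E\|_F\}\qquad(r\ne s).$$

**Proposition 1.** *If an optimal clustering is $f$-separated, these conditions hold with $\epsilon^2=2/(f^2-2)$, any $\delta<f^2/2-2$, and $c=f$, respectively.*

*Proof.* Any $k-1$ centers miss one of the disjoint open balls $B(\mu_r,\rho_r)$. By (1), they cost at least $(f^2/2-1)\phi_{opt}$. This gives the first two conditions. The third follows from $\|E\|_F^2=\phi_*$. □

Hence none of these assumptions, with any constant parameter, implies convergence in polynomially many iterations in $\mathbb R^3$.

## 7 Appendix B: proofs

*Proof of Lemma 2.* Let $x\in T_r\cap S_s$ with $r\ne s$. Since $\|x-\nu_s\|\le\|x-\nu_r\|$,
$$\|x-\mu_s\|\le\Delta(x)+\tfrac18(\rho_r+\rho_s)\le\Delta(x)+\tfrac18\|\mu_r-\mu_s\|.$$
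The triangle inequality gives $\frac78\|\mu_r-\mu_s\|\le2\Delta(x)$. This proves part 1, and also that $\|x-\mu_s\|\le2\Delta(x)$.

Consequently, every $x\in S_s\triangle T_s$ satisfies $\Delta(x)\ge\rho_s/3$ and $\|x-\mu_s\|\le2\Delta(x)\le6\Delta(x)^2/\rho_s$. Put $\psi_s:=\sum_{x\in S_s\triangle T_s}\Delta(x)^2$, so that $\psi_s\le\phi_*$ and $\sum_s\psi_s\le2\phi_*$. Then
$$|S_s\triangle T_s|\le9\phi_*/\rho_s^2=9n_s/f^2,\qquad\text{so}\qquad |S_s|\rho_s^2\ge(f^2-9)\phi_*.$$
Since $\sum_{x\in T_s}(x-\mu_s)=0$, we have $|S_s|\,\|m(S_s)-\mu_s\|\le6\psi_s/\rho_s$. Therefore
$$\|m(S_s)-\mu_s\|\le\frac{6\rho_s}{f^2-9}\le\frac{\rho_s}8,\qquad |S_s|\,\|m(S_s)-\mu_s\|^2\le\frac{36\psi_s}{f^2-9}.$$
Summing the last bound over $s$ proves part 3. □

*Proof of Lemma 3.* Let $x\in T_r$ and write $\omega=\omega(x)$. By Lemma 2, all centers in the run are good, and every $s\in\mathcal O(x)$ satisfies $\rho_s\le3\Delta(x)$ and $\|\mu_s-\mu_r\|\le3\Delta(x)$. The first inequality says that $\omega\beta_s\ge1$, which settles the case $\omega z<1$.

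Suppose $\omega z\ge1$. Since $\sum_s\beta_s\le N$,
$$|\mathcal O(x)|\le\omega N\le\omega z\cdot\frac N\tau\le(2\omega z)^{1+\log_2(N/\tau)}.$$
Next let $\rho:=\sqrt{\phi_*/z}$. Each option with $\beta_s\le z$ has $\rho\le\rho_s\le3\Delta(x)$. The corresponding open balls $B(\mu_s,\rho)$ are disjoint and lie in $B(\mu_r,6\Delta(x))$. By comparing volumes, there are at most $(6\Delta(x)/\rho)^d=(4\omega z)^{d/2}$ of them. The two bounds together prove the claim. □

*Proof of Theorem 2.* Let $z_i:=2^i\tau$. Divide the clusters into classes
$$K_0:=\{s:\beta_s\le z_0\},\qquad K_i:=\{s:z_{i-1}<\beta_s\le z_i\}\quad(i\ge1),$$
and write $K_{\ge i}:=\bigcup_{i'\ge i}K_{i'}$.

Given centers $\nu$ and a contested point $x$, let $\chi_i(x)$ be the index of its nearest center among $\mathcal O(x)\cap K_{\ge i}$. Ties go to the smallest index, and $\chi_i(x)=\bot$ if this set is empty. Let $\mathcal N_i$ be the number of maps $\chi_i$ obtained as $\nu$ varies. For large $i$ we have $\mathcal N_i=1$. Each partition in the run is determined by its map $\chi_0$, so the length is at most $\mathcal N_0$. It suffices to prove
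$$\log_2(\mathcal N_i/\mathcal N_{i+1})\le O\big(\Lambda(i+1)\tau2^{-i}\big),\tag{5}$$
because these bounds sum to $O(\Lambda\tau)$.

We may assume $K_i\ne\emptyset$. Fix $\chi_{i+1}$. The candidates for $\chi_i(x)$ are $\chi_{i+1}(x)$ and the elements of $\mathcal O(x)\cap K_i$. We use Lemma 3 to count the possibilities for three groups of points.

*Points with $\omega(x)z_i<1$.* These have only one candidate.

*Points with $\omega(x)z_i\ge4^i$.* Put $\alpha_x:=\omega(x)z_i/4^i\ge1$. Over this group, $\sum_x\alpha_x\le9\tau2^{-i}$. The point $x$ has at most
$$2(4^{i+1}\alpha_x)^\Lambda\le2^{\Lambda(2i+4)\alpha_x}$$
candidates. The binary logarithm of the number of joint choices is therefore at most $9\Lambda(2i+4)\tau2^{-i}$.

*Points with $1\le\omega(x)z_i<4^i$.* These occur only for $i\ge1$. There are at most $9z_i$ of them, each with at most $2\cdot4^{(i+1)\Lambda}$ candidates. Their choices are determined by the signs of at most
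$$A:=18z_i\,16^{(i+1)\Lambda}$$
differences $\|x-\nu_s\|^2-\|x-\nu_{s'}\|^2$. These differences are linear functions of the vector $(\nu_s,\|\nu_s\|^2)_{s\in K_{\ge i}}$.

Since $K_i\neq\emptyset$ and $i\ge1$, we have $N>\tau$, and hence $\tau^2=dN$. The dimension of this vector is thus at most
$$(d+1)N/z_{i-1}\le D:=4\tau2^{-i}.$$
We have $A\ge D$. By the standard face count for hyperplane arrangements, at most $A$ linear functions in dimension at most $D$ realize at most $(2eA/D)^D$ patterns of signs from $\{-,0,+\}$. Since $A/D=2^{O(\Lambda(i+1))}$, the logarithm of this number is $O(\Lambda(i+1)\tau2^{-i})$.

Multiplying the counts for the three groups proves (5). □

*Proof of Lemma 4.* We show by induction on $U$ that unit $U$ first finishes at a finite time $t_U$, that all units are finished at that time, and that (2) holds throughout. For $U=1$ we have $t_1=J_1$.

Let $U\ge2$. The first step moves unit $U$ to phase $1$ and unit $U-1$ to phase $0$. All lower units receive $+1$ and stay finished. Unit $U$ now sends $0$ and waits, while the other units perform exactly the run of the automaton with $U-1$ units. After $t_{U-1}$ steps they are all finished. One more step moves unit $U$ to phase $2$ and leaves them finished.

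If unit $U$ is a relay, this gives $t_U=t_{U-1}+2$. If it is a doubler, the next step moves it to phase $3$ and leaves the others finished. Phases $3,4,5$ then repeat the behavior of phases $0,1,2$, so $t_U=2t_{U-1}+5$.

In both cases, unit $U-1$ is unfinished only while $\sigma(j_U)=0$. Together with the induction hypothesis this proves (2). The state in which all units are finished is fixed, and the recurrences give $t_U\ge2^q$. □

*Proof of Lemma 5.* Fix $u,i$ and let $\delta_i:=\sigma(i)-\sigma(i-1)\in\{1,-2\}$. By (3) and (4),
$$\lambda^{-2u}F_{u,i}=G(j_u)+\kappa\lambda\,\sigma(j_{u+1})\big(\pi_u(i)-\pi_u(i-1)\big)+\frac{\kappa'}\lambda\,\delta_i\,\pi_{u-1}(j_{u-1}).\tag{6}$$
Here $\kappa$ and $\kappa'$ equal $2$ if the respective neighbor is in the block of $u$, and $1$ otherwise. The second term is absent for $u=U$, and the third is absent for $u=1$. For a doubler $G(j)=8j+2\delta_i\sigma(j)$, and for a relay $G(j)=2(j-1)$.

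In both cases $|G|\le44$ and $2\le G(j)-G(j-1)\le16$. The third term of (6) has absolute value at most $0.4$. Define
$$\lambda^{-2u}\theta_{u,i}:=\begin{cases}G(i-1)+\dfrac{\kappa'}\lambda\Big(\pi_{u-1}(J_{u-1})-\dfrac12\Big)&\text{if }u>1\text{ and }\sigma(i-1)=0,\\[2mm] G(i-1)-1&\text{otherwise.}\end{cases}$$
This is within $1$ of $G(i-1)$, so $|\theta_{u,i}|\le45\lambda^{2u}$. Write $\Phi:=\lambda^{-2u}(F_{u,i}-\theta_{u,i})$.

Suppose unit $u$ receives $\pm1$. The second term of (6) has that sign and absolute value at least $100$. The rest of $\Phi$ has absolute value at most $80+1.4$. So $\Phi$ has the required sign and margin.

Now suppose unit $u$ receives $0$.

- If $j_u\ge i$, then $\Phi\ge2-1.4$ and $j_u^+\ge i$.
- If $j_u\le i-2$, then $\Phi\le-2+1.4$ and $j_u^+<i$.
- If $j_u=i-1$ and the second case of the definition applies, then $\Phi\ge1-0.4$ and the unit advances.
- If $j_u=i-1$ and the first case applies, then $\delta_i=1$ and
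$$\Phi=\frac{\kappa'}\lambda\Big(\pi_{u-1}(j_{u-1})-\pi_{u-1}(J_{u-1})+\frac12\Big).$$
The function $\pi_{u-1}$ is integer-valued and strictly increasing. Hence $|\Phi|\ge1/200$, and $\Phi>0$ exactly when unit $u-1$ is finished, which is exactly when unit $u$ advances. □

*Proof of Lemma 6.* In Layout A, we have $\gamma_u=0$ and $B_b=\{b\}$. The bounds $\|y_u(j)\|\le11\lambda^u$ and $|h_u(j)|\le225\lambda^{2u}$ give
$$|R_b|\le\big(1111^2+12^2+225\cdot10^4+1\big)\lambda^{2b}\le10^7\lambda^{2b}.$$

In Layout B the scales within a block differ exponentially, and we cancel $Q_b$ exactly. Expand the two squared norms in $Q_b$. By (4), the only cross terms are between consecutive units. Along the run, (2) and (3) give
$$\langle y_u(j_u),y_{u-1}(j_{u-1})\rangle=\lambda^{2u-1}\sigma(j_u)\,\pi_{u-1}(J_{u-1}),$$
which depends on $j_u$ alone. So there are real functions $q_{b,u}$ such that, at every state of the run,
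$$Q_b=\sum_{u\in B_{b-1}\cup B_b\cup B_{b+1}}q_{b,u}(j_u).$$
For $u\in B_b$, set
$$\gamma_u:=q_{b-1,u}\,\xi_{b-1}-\tfrac12q_{b,u}\,\xi_b+q_{b+1,u}\,\xi_{b+1},$$
omitting terms with block index $0$ or $k$. Any three consecutive vectors $\xi_b$ are orthonormal. Thus each $u\in B_{b-1}\cup B_b\cup B_{b+1}$ contributes $-q_{b,u}(j_u)$ to $\langle\xi_b,2\Gamma_b-\Gamma_{b-1}-\Gamma_{b+1}\rangle$, and $R_b=0$. □

*Proof of Lemma 7.* In cluster $r$ of $P(\mathbf j^0)$, each switch point and its two ballast points have mean $\nu_r$. So the cluster has mean $c_r(\mathbf j^0)$.

For $u\in B_b$, changing $j_u$ from $i-1$ to $i$ swaps one pair of points. This preserves all cluster sizes, adds $v_u(i)-v_u(i-1)$ to the sum of cluster $b$, and subtracts it from the sum of cluster $b+1$. The vectors $Mc_r(\mathbf j)$ change in the same way. This proves the first claim for all states.

At $\eta=0$ the centers are $2r\mathbf e$. The anchors and ballast of cluster $r$ have $\mathbf e$-coordinate within $1/2$ of $2r$, so center $r$ is strictly nearest to them. The switch points of block $b$ are strictly closer to centers $b$ and $b+1$ than to any other. There are finitely many states, so these facts persist for all small $\eta$.

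It remains to compare $c_b$ and $c_{b+1}$ at $x^\pm=x^\pm_{u,i}$, where $u\in B_b$. Put
$$v:=v_u(i)-v_u(i-1),\qquad w:=c_b-c_{b+1}=-2\mathbf e+\frac{2V_b-V_{b-1}-V_{b+1}}M.$$
The midpoint of the two centers is $(2b+1)\mathbf e+(V_{b+1}-V_{b-1})/(2M)$. Hence
$$\|x^\pm-c_{b+1}\|^2-\|x^\pm-c_b\|^2=\Big\langle2\xi_b-\frac{V_{b+1}-V_{b-1}}M,\ w\Big\rangle\pm\langle v,w\rangle.$$
The $W$-component of $w$ is $(-1)^b\eta(Y_{b-1}+2Y_b+Y_{b+1})/M$. Expanding in $\eta$, with everything else fixed, we get
$$\langle v,w\rangle=\frac{\eta^2}M(F_{u,i}-\theta_{u,i})+O(\eta^4),$$
$$\langle2\xi_b,w\rangle=\frac{\eta^2}{M^2}\langle\xi_b,2\Gamma_b-\Gamma_{b-1}-\Gamma_{b+1}\rangle,$$
$$-\frac{\langle V_{b+1}-V_{b-1},w\rangle}M=\frac{\eta^2}{M^2}\Big(H_{b+1}-H_{b-1}+\langle Y_{b+1}-Y_{b-1},\,Y_{b-1}+2Y_b+Y_{b+1}\rangle\Big)+O(\eta^4).$$
The last large bracket equals $Q_b$. Therefore
$$\|x^\pm-c_{b+1}\|^2-\|x^\pm-c_b\|^2=\frac{\eta^2}M\Big(\frac{R_b}M\pm(F_{u,i}-\theta_{u,i})\Big)+O(\eta^4).$$
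By Lemmas 5 and 6,
$$|R_b|/M\le\lambda^{2u}/1000<|F_{u,i}-\theta_{u,i}|.$$
So for small $\eta$, the point $x^+$ goes to cluster $b$ and $x^-$ goes to cluster $b+1$ if $j_u^+\ge i$, and the reverse happens otherwise. All comparisons are strict, and the resulting partition is $P(\mathbf j^+)$. □

*Proof of Theorem 1.* Let $C:=2\cdot10^8$. The construction has $kM\le C\ell k^2f^2$ points, and $N\ge4C$ by assumption. For $3\le d\le6$, use Layout A. For $d\ge7$, use Layout B with
$$\ell:=\min\big\{\lfloor(d-5)/2\rfloor,\ \lfloor N/(4C)\rfloor\big\}.$$
In both cases $\ell=\Omega(\min\{d,N\})$ and the construction fits in $\mathbb R^d$. Take $k:=\lfloor\sqrt{N/(C\ell)}\rfloor\ge2$. Then $|X|\le n$, and the number of doublers is at least
$$\ell(k-1)/2=\Omega(\sqrt{N\ell})=\Omega(\tau).$$
Lemmas 4 and 7 prove part 3.

Let $T:=P(\mathbf j^0)$, with cost $\phi_T$. Its means are $\nu$. At $\eta=0$, each switch point has squared distance $1$ or $2$ from its mean, and together with its ballast it contributes at most $3$ to the cost. There are at most $10\ell(k-1)$ switch points, so $0<\phi_T=\phi(\nu)<30\ell k$ at $\eta=0$. By continuity, for small $\eta$,
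$$0<\phi_T\le30\ell k,\qquad\phi_T\le2\phi(\nu),\qquad\|\nu_r-\nu_s\|\ge1\quad(r\ne s),\tag{7}$$
and every point is within distance $2$ of its mean in $T$.

Set $f_0:=16f$. Since $\rho:=f_0\sqrt{\phi_T/M}<1/2$, the pair $(X,T)$ is $f_0$-separated.

Let $S$ be any optimal clustering. It is a nearest-center partition for its own means. These have cost at most $\phi_T$, so they are good for $T$ by Lemma 1, applied with parameter $f_0$. Part 3 of Lemma 2 and (7) give
$$\phi(\nu)\le\phi_{opt}+\sum_s|S_s|\,\|m(S_s)-\nu_s\|^2\le\phi_{opt}+\frac{144\,\phi(\nu)}{f_0^2-9}\le\phi_{opt}+\frac{2\,\phi(\nu)}{3f^2}.$$
Rearranging proves part 2. It also shows that $\phi_T/4\le\phi_{opt}\le\phi_T$.

By part 2 of Lemma 2, $M/2\le|S_s|\le2M$ and
$$\|m(S_s)-\nu_s\|\le\frac{6\rho}{f_0^2-9}\le\frac\rho{400}.$$
The radii $\rho'_s:=f\sqrt{\phi_{opt}/|S_s|}$ therefore lie in $[\rho/46,\rho/8]$. The means of $S$ are at pairwise distance at least $2\rho-\rho/200\ge\rho'_r+\rho'_s$, so $S$ is $f$-separated. Finally, $\rho/400\le\rho'_s/8$, so $\nu$ is good for $S$. This proves part 1. □

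*Proof of Theorem 3.* A uniform sample fails to be an anchor with probability at most $30\ell/M\le1/(kf^2)$. A given cluster of $P(\mathbf j^0)$ is missed by $m$ samples with probability at most $\exp(-m/k)$. If all samples are anchors and no cluster is missed, the samples occupy exactly the $k$ locations $\nu_r$. Single-Linkage then returns these locations. A union bound proves part 1.

For part 2, suppose that all seeds chosen so far are anchors and that $i$ clusters have no seed, where $1\le i<k$. Let $D_r$ be the distance from $\nu_r$ to the chosen seeds. By (7), $\Sigma:=\sum_rD_r^2\ge i$.

The anchors have total sampling weight at least $M\Sigma/2$, all of it in clusters without a seed. Any other point of cluster $r$ has weight at most $(D_r+2)^2\le2D_r^2+8$. The next seed therefore fails to be a new anchor with probability at most
$$\frac{30\ell(2\Sigma+8k)}{M\Sigma/2}\le\frac{600\,\ell k}{Mi}\le\frac1{if^2}.$$
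Including the first, uniform draw, the probability of returning $\nu$ is at least
$$\prod_{i=1}^k\Big(1-\frac1{if^2}\Big)\ge\exp\Big(-\frac{2(1+\ln k)}{f^2}\Big).\qquad□$$
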